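# Fast Agnostic Learning of Nonconvex Classes Needs Twice the Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the hypotheses of an agnostic learner must be if it is to compete with a nonconvex class $F$, under squared loss, using about $1/\varepsilon$ examples. Averaging two members of $F$ is known to achieve this rate, at the cost of up to twice as many parameters. We show that no other representation is essentially cheaper. For every semialgebraic class of linear predictors, the number of real parameters required is $\dim(F+F)$, up to an additive absolute constant. For two-layer networks with an analytic activation, width $k$ and input dimension $d\gg k\gg1$, it is $(2-o(1))D$, where $D$ is the number of weights. The lower bounds allow output networks of any architecture and with unbounded weights. We also determine the trade-off between examples and bits when the form of the output is unrestricted: learning these networks from about $\varepsilon^{-\gamma}$ examples takes outputs of $(1+o(1))\max\{2-\gamma,1/2\}\,D\log_2(1/\varepsilon)$ bits.

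## 1 Introduction

In the agnostic model [13], a learner receives examples from an arbitrary distribution and has to predict within $\varepsilon$ of the best member of a class $F$. With squared loss, about $1/\varepsilon$ examples suffice if $F$ is convex and finite dimensional [15]. If $F$ is not convex, a learner whose output lies in $F$ may need $1/\varepsilon^2$ examples. Mendelson and Williamson [21] found a gap in the original proof of the general lower bound (see [16, 19] for later results). They also located the source of the difficulty: targets close to a function which has two best approximations in $F$.

There is now a standard remedy. If the target is equally close to $f$ and $g$, then it is closer still to their average. Audibert's star algorithm [2] and its descendants [10, 17, 20, 12] exploit this, and a learner with outputs in $(F+F)/2$ attains the rate $1/\varepsilon$, up to logarithms, for every finite dimensional class.

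This remedy changes the model. To compete with a network of $k$ neurons, one returns a network of $2k$. The lower bounds just mentioned only say that the output cannot always belong to $F$. They leave open that a slightly larger model, or one of a different type, would do as well. In that case convexity would hardly matter.

We show that it does matter, and determine by how much. Let $q_F$ be the least number of real parameters in a model with which $F$ can be learned from $\varepsilon^{-1-o(1)}$ examples. The model may be any fixed formula built from arithmetic operations, exponentials and comparisons. Our first result is that
$$\dim(F+F)-16\le q_F\le\dim(F+F)$$
for every semialgebraic class of linear predictors. The dimension of $F+F$ is $\dim F$ for a convex class and $2\dim F$ for a generic one in a space of large dimension. For two-layer networks with $D$ weights, in the regime described in the abstract, we get $q_F=(2-o(1))D$. Models below our bound need polynomially more examples.

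Our second result counts bits, and makes no assumption about the form of the output. For these networks, and for sparse linear predictors, the number of bits per parameter needed by a learner with about $\varepsilon^{-\gamma}$ examples is asymptotically
$$\max\{2-\gamma,\ 1/2\}\,\log_2(1/\varepsilon).$$
For a smooth convex class the coefficient $1/2$ suffices already at $\gamma=1$. Thus the classical description length $\frac D2\log n$ of a $D$-parameter model [24, 6] becomes $D\log n$ when one asks for fast agnostic rates against these nonconvex classes. The precise statements are corollaries 2 and 3.

We know of no earlier lower bound of either kind for fast rates. The information retained by a learner has been studied for classification in [3], and traded against sample size in [9]. Bubeck and Sellke [4] proved an architecture-free bound on the number of parameters for a different task, robust interpolation, assuming a Lipschitz parametrization.

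The proof starts from the geometric situation of [21], a target halfway between two members $f$ and $g$ of the class. We concentrate the inputs near the hypersurface $\{f=g\}$. A fast learner must then follow both functions closely, and the main step is to show that no function, however irregular, can do so for many pairs $(f,g)$.

Section 2 contains the definitions and the results we quote. Section 3 gives the upper bounds and section 4 the lower bounds.

## 2 Definitions, Notation and Background Results

Let $\mathcal X=[-1,1]^d$ and let $F$ be a class of Borel functions from $\mathcal X$ to $[-1/2,1/2]$. The pair $(X,Y)$ has an unknown law $P$ on $\mathcal X\times[-1,1]$. We write $\mu$ for the law of $X$, $f^*=\mathbb E(Y|X)$ for the target, and $R(h)=\mathbb E(h(X)-Y)^2$ for the risk. With the norm of $L_2(\mu)$,
$$R(h)-R(f)=\|h-f^*\|^2-\|f-f^*\|^2 .$$
The empirical versions are $R_n$ and $\|\cdot\|_n$. The letters $c$ and $C$ denote positive constants which may depend on the classes involved, but not on the sample size, accuracy, confidence or scale parameters. Learners are assumed to be jointly measurable in the sample, their random seed and the test point.

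**Definition 1.** *An $(n,\varepsilon,\delta)$-learner for $F$ is a possibly randomized rule which maps $n$ independent examples to a Borel function $\hat h$ and satisfies, for every $P$,*
$$\Pr\{R(\hat h)\le\inf_{f\in F}R(f)+\varepsilon\}\ge1-\delta .$$

Counting real parameters makes sense only if space-filling parametrizations are excluded. We call a set or a map *tame* if it is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [8]. This means that it is described by a first order formula involving real constants, arithmetic, inequalities, the exponential function and analytic functions restricted to compact boxes. A *tame family* is the family of sections of a tame set.

**Definition 2.** *A class $H=\{h_\omega:\omega\in\Omega\}$ with $\Omega\subset\mathbb R^q$ is a tame class with $q$ parameters if $(\omega,x)\mapsto h_\omega(x)$ is tame. Let $q_F$ be the least $q$ for which some such class contains all outputs of a family of $(n_\varepsilon,\varepsilon,1/4)$-learners for $F$, with $n_\varepsilon\le\varepsilon^{-1-o(1)}$ as $\varepsilon\to0$.*

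Decision trees of a fixed size are tame. So are networks of any fixed architecture with threshold, ReLU, sigmoid, product or softmax gates. No bound on the weights is required.

**Definition 3.** *The information of a learner is the supremum of the mutual information $I(P;\hat h)$ over all prior distributions on $P$. For $\gamma\ge1$, let $\mathcal I_F(\gamma)$ be the infimum of the numbers $b$ such that, for every $\delta>0$ and all small $\varepsilon$, there are $(n_\varepsilon,\varepsilon,\delta)$-learners for $F$ with $n_\varepsilon\le\varepsilon^{-\gamma-o(1)}$ and information at most $b\log(1/\varepsilon)$.*

A learner with $N$ possible outputs has information at most $\log N$. Our upper bounds use finite sets of outputs, so all our estimates of $\mathcal I_F$ also hold for the number of bits in the output.

**Definition 4.** *The class $F$ is smooth with $D$ parameters if it is a finite union of families $\{f_a:a\in[0,1]^D\}$ in which every partial derivative of $a\mapsto f_a(x)$, of any order, is bounded uniformly in $a$ and $x$. It is a semialgebraic linear class if it consists of the functions $\langle a,\cdot\rangle$ with $a$ in a semialgebraic subset of $\mathbb R^d$, which we also denote by $F$.*

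We use four known results. The first follows by applying [18, theorem 6] to the functions $\big((h(x)-y)^2-(f(x)-y)^2+4\big)/8$.

**Theorem 1 ([18]).** *Let $H$ be a class of functions into $[-1,1]$ which has a $1/n$-cover of size $N$ in the sup norm, where $n\ge16$. Fix $f\in F$ and set $\tau^2=C\log(2N/\delta)/n$, with $C$ a suitable absolute constant. With probability at least $1-\delta$, every $h\in H$ satisfies*
$$R(h)-R(f)\le R_n(h)-R_n(f)+\tau\|h-f\|_n+\tau^2 .$$

**Theorem 2.** *Let $(G_s)_{s\in\mathbb R^a}$ be a tame family of subsets of $\mathbb R^b$.*

1. *The family has finite VC dimension, and there is a tame map which selects a point from each nonempty $G_s$* [7].
2. *The boundary of a tame subset of $\mathbb R^b$, and the set of discontinuities of a tame map on such a subset, have dimension less than $b$* [7].
3. *If the $G_s$ lie in a fixed ball and have dimension less than $b$, then their $r$-neighbourhoods have volume at most $Cr$ for $r\le1$* [25, chapter 5].
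4. *There are a constant $C$ and a tame family of subsets of $\mathbb R^a$ with the following property. For every finite $T\subset\mathbb R^b$, the space $\mathbb R^a$ is covered by at most $(2+|T|)^C$ members of the family, on each of which $G_s\cap T$ does not depend on $s$* [5].

**Theorem 3 (Gromov's waist inequality [11]; see [14]).** *Let $q\le M$ and let $\psi:\mathbb R^M\to\mathbb R^q$ be continuous. There is a fibre of $\psi$ whose $r$-neighbourhood has, for every $r>0$, standard Gaussian measure at least that of the centred ball of radius $r$ in $\mathbb R^q$.*

**Theorem 4 ([1]).** *Let $\chi\in C_c^\infty(\mathbb R^j)$, and let $\Theta$ be smooth and real with $|\det\operatorname{Hess}\Theta|\ge c$ on a fixed bounded neighbourhood of the support of $\chi$. Then $|\int e^{i\Lambda\Theta}\chi|\le C\Lambda^{-j/2}$ for $\Lambda\ge1$. The constant is uniform when $\Theta$ and $\chi$ range over bounded subsets of $C^\infty$, with the supports in a fixed compact subset of that neighbourhood.*

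## 3 Fast Learning with Small Output Classes

The positive results come from a variant of the star algorithm, analysed by the offset argument of [17]. The learner moves only a fraction $\lambda$ of the way from one member of $F$ towards another. This costs a factor $1/\lambda$ in the sample size, but the second function can then be stored with less precision.

**Lemma 1.** *Let $H$ and $N$ be as in theorem 1, and let $0<\lambda\le1/2$ and $\kappa\ge0$. Suppose that for all $f,g\in F$ there is a random function $\tilde h$, whose truncation to $[-1,1]$ belongs to $H$, such that, pointwise,*
$$|\mathbb E\tilde h-h_0|\le\kappa,\qquad\mathbb E(\tilde h-h_0)^2\le\kappa,\qquad\text{where }h_0=(1-\lambda)f+\lambda g .$$
*Then there is an $(n,\varepsilon,\delta)$-learner with outputs in $H$ and*
$$\varepsilon\le C\Big(\kappa+\frac{\log(2N/\delta)}{\lambda n}\Big).$$

*Proof.* Let $\hat f$ minimize $R_n$ over $F$, and let $\hat h$ minimize $R_n(h)+\lambda\|h-\hat f\|_n^2$ over $H$, both to within $1/n$. Fix $f\in F$ whose risk is within $1/n$ of the infimum. Put $s=\|f-\hat f\|_n$ and $h_0=(1-\lambda)\hat f+\lambda f$. Then
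$$R_n(h_0)+\lambda\|h_0-\hat f\|_n^2=(1-\lambda)R_n(\hat f)+\lambda R_n(f)-\lambda(1-\lambda-\lambda^2)s^2\le R_n(f)-\frac{\lambda s^2}4+\frac1n .$$
For $|y|\le1$ we have $\mathbb E(\tilde h-y)^2\le(h_0-y)^2+4\kappa$, and truncation can only decrease the left side. Hence
$$R_n(\hat h)-R_n(f)\le-\lambda\|\hat h-\hat f\|_n^2-\frac{\lambda s^2}4+6\kappa+\frac2n\le-\frac\lambda8\|\hat h-f\|_n^2+6\kappa+\frac2n .$$
Now apply theorem 1 and the inequality $\tau z-\lambda z^2/8\le2\tau^2/\lambda$. ∎

The next lemma combines polynomial interpolation with Maurey's sampling argument.

**Lemma 2.** *Let $r\ge2$, and suppose that the derivatives of $a\mapsto f_a(x)$ of order at most $r$ are uniformly bounded on the unit cube of $\mathbb R^D$. For every small $s$ there is a set of $O(s^{-D})$ functions which contains, for each $a$, a random element $\tilde f$ with*
$$\|\tilde f-f_a\|_\infty=O(s),\qquad\|\mathbb E\tilde f-f_a\|_\infty=O(s^r).$$

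*Proof.* We may assume that $1/s$ is an integer. In the grid of mesh $s$, take a block of $r^D$ points $a_j$ whose convex hull contains $a$. Tensor product interpolation and Taylor's theorem give $f_a=\sum_jw_jf_{a_j}+O(s^r)$. Here $\sum w_j=1$ and $\sum|w_j|\le L$, where $L$ depends only on $r$ and $D$. Let
$$\tilde f=f_{a_1}+L\operatorname{sgn}(w_j)(f_{a_j}-f_{a_1})$$
with probability $|w_j|/L$, and let $\tilde f=f_{a_1}$ with the remaining probability. Then $\mathbb E\tilde f=\sum_jw_jf_{a_j}$, and the assertions follow. ∎

**Corollary 1.**

1. *If $F$ is smooth with $D$ parameters, then $\mathcal I_F(\gamma)\le D\max\{2-\gamma,1/2\}$. If it is also convex, then $\mathcal I_F(1)\le D/2$. If its parametrization is tame, then $q_F\le2D$.*
2. *If $F$ is a semialgebraic linear class and $S=\dim(F+F)$, then $q_F\le S$ and $\mathcal I_F(1)\le S/2$.*

*Proof.* The bounds on $q_F$ are the known midpoint construction. Apply lemma 1 with $H=(F+F)/2$, $\lambda=1/2$, $\kappa=0$ and $\log N=O(\log n)$. In part 2, cell decomposition represents $H$ as a semialgebraic image of a subset of $\mathbb R^S$.

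Next let $F$ be smooth and $1\le\gamma<3/2$. Put $\lambda=\varepsilon^{\gamma-1}/2$ and $s=\varepsilon^{3/2-\gamma}$, and fix $r\ge2$ so that $s^r\le\varepsilon$. Use lemma 2 to round $f$ with mesh $\sqrt\varepsilon$ and $g$ with mesh $s$, and set $\tilde h=(1-\lambda)\tilde f+\lambda\tilde g$. Since $\lambda s\le\sqrt\varepsilon$, lemma 1 applies with $\kappa=O(\varepsilon)$ and
$$|H|=O(\varepsilon^{-D/2}s^{-D})=O(\varepsilon^{-(2-\gamma)D}).$$
It gives accuracy $O(\varepsilon)$ from $O(\varepsilon^{-\gamma}\log(1/\varepsilon\delta))$ examples. The bound for $\gamma\ge3/2$ follows because $\mathcal I_F$ is nonincreasing.

For the two bounds on $\mathcal I_F(1)$, take $\lambda=1/2$ and round the midpoint $(f+g)/2$ itself, with $r=2$ and mesh $\sqrt\varepsilon$. If $F$ is convex, the midpoint lies in $F$. In part 2, the Yomdin–Gromov theorem (see [23]) covers $(F+F)/2$ by finitely many images of the $S$-dimensional cube under maps with bounded first and second derivatives. ∎

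## 4 The Lower Bound

We first isolate the form of nonconvexity that we need. It consists of two families in $F$ which vary in independent directions, together with an input coordinate $w$ along which their members cross.

**Definition 5.** *Let $m_1,m_2\ge7$. The class $F$ has skew sheets of dimensions $(m_1,m_2)$ if it contains families $(f_\alpha)_{\alpha\in A}$ and $(g_\beta)_{\beta\in B}$, indexed by balls $A\subset\mathbb R^{m_1}$ and $B\subset\mathbb R^{m_2}$, for which the following hold. There are a random vector $\zeta$, numbers $\theta\in\mathbb R$ and $0<w_0\le1$, and tame maps $u_\alpha(\zeta)$, $v_\beta(\zeta)$ and $x(\zeta,w)\in\mathcal X$, where $|w|\le w_0$, such that*
$$f_\alpha(x(\zeta,w))=u_\alpha(\zeta)+\theta w,\qquad g_\beta(x(\zeta,w))=v_\beta(\zeta)+(\theta-1)w .\tag{1}$$
*The maps $u$ and $v$ are Lipschitz in $\alpha$ and $\beta$, uniformly in $\zeta$, and $|u_\alpha-v_\beta|\le w_0/2$. Finally, for all real $\xi,\eta$ and all parameters,*
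$$\Big|\mathbb E\,e^{i\xi(u_\alpha-u_{\alpha'})+i\eta(v_\beta-v_{\beta'})}\Big|\le C\big(1+|\xi||\alpha-\alpha'|+|\eta||\beta-\beta'|\big)^{-16}.\tag{2}$$

The definition is symmetric in the two families: to exchange them, replace $w$ by $-w$ and $\theta$ by $1-\theta$.

**Lemma 3.** *Let $F$ be a semialgebraic linear class with $\dim F=D$ and $\dim(F+F)=S\ge D+8$. Then $F$ has skew sheets with $m_1+m_2=S-2$. If $S=2D$, then $m_1=m_2=D-1$.*

*Proof.* Partition $F$ into finitely many semialgebraic analytic manifolds. By Sard's theorem, two of them, $M_1$ and $M_2$ (possibly equal), contain points $a_0$ and $b_0$ whose tangent spaces satisfy $\dim(T_1+T_2)=S$. Since $S>D$, we have $a_0\ne b_0$. Replace $M_2$ by a local analytic submanifold so that the sum becomes direct. Both dimensions then lie between $S-D\ge8$ and $D$.

Choose a vector $e$ with $\langle a_0-b_0,e\rangle=1$ which is orthogonal to neither $T_1$ nor $T_2$. Let $a(\alpha)$ and $b(\beta)$ be analytic charts of
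$$M_1\cap\{\langle a-a_0,e\rangle=0\}\qquad\text{and}\qquad M_2\cap\{\langle b-b_0,e\rangle=0\}$$
near $a_0$ and $b_0$. Because $T_1\cap T_2=\{0\}$, on small enough balls we have
$$\big|\xi(a(\alpha)-a(\alpha'))+\eta(b(\beta)-b(\beta'))\big|\ge c\big(|\xi||\alpha-\alpha'|+|\eta||\beta-\beta'|\big).$$
Put $x(\zeta,w)=\zeta+we$, $u_\alpha=\langle a(\alpha),\zeta\rangle$, $v_\beta=\langle b(\beta),\zeta\rangle$ and $\theta=\langle a_0,e\rangle$. Take $w_0$ small, and give $\zeta$ a smooth density supported in a sufficiently small ball about the origin. Then (1) holds, and (2) follows from the rapid decay of the Fourier transform of this density. ∎

Let $\sigma$ be a real analytic function on $\mathbb R$ which is not affine, such as tanh, the sigmoid or the softplus. Define
$$\mathcal N_{k,d}=\Big\{\sum_{i=1}^ka_i\,\sigma(\langle w_i,x\rangle+b_i):\ |a_i|\le a_*,\ \|w_i\|_\infty\le1,\ |b_i|\le1\Big\},$$
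where $a_*>0$ is any number for which these functions are bounded by $1/2$. This class is smooth and tame, with $D=k(d+2)$ parameters.

**Lemma 4.** *If $k\ge17$ and $d\ge2k+21$, then $\mathcal N_{k,d}$ has skew sheets with $m_1=m_2=(k-16)(d-2k-14)$.*

*Proof.* Choose $|b_0|<1$ with $\sigma'(b_0)\sigma''(b_0)\ne0$, and put $\phi(s)=a_*\sigma(b_0+s)$. Write the input as $(x_0,\zeta)$, where
$$\zeta=(y,y',z)\in\mathbb R^{k-1}\times\mathbb R^{k-1}\times\mathbb R^{d-2k+1}.$$
Among the $(k-1)\times(d-2k+1)$ matrices, those of rank at most 15 form an algebraic cone of codimension $m=(k-16)(d-2k-14)$. Hence there is a subspace $L$ of dimension $m$ whose nonzero elements have rank at least 16. For $\alpha,\beta$ in a small ball about the origin of $L$, with rows $\alpha_i$ and $\beta_i$, set
$$u_\alpha=\phi(0)+\sum_{i<k}\phi(y_i+\langle\alpha_i,z\rangle),\qquad v_\beta=\phi(0)+\sum_{i<k}\phi(y_i'+\langle\beta_i,z\rangle).$$
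Since $\phi'(0)\ne0$, we may use $w=\phi(x_0)-\phi(0)$ as a coordinate near $x_0=0$. The functions $f_\alpha=u_\alpha+w$ and $g_\beta=v_\beta$ belong to $\mathcal N_{k,d}$ and satisfy (1) with $\theta=1$. Give $\zeta$ a smooth density supported in a small ball about the origin. Only (2) remains to be checked.

Let $\Lambda=|\xi||\alpha-\alpha'|+|\eta||\beta-\beta'|$, which we may assume is at least 1. Put $U=\xi(\alpha-\alpha')/\Lambda$ and $V=\eta(\beta-\beta')/\Lambda$. The phase in (2) is $\Lambda\Theta$, where
$$\Theta(\zeta)=\int_0^1\sum_{i<k}\Big(\phi'(y_i+\langle\alpha_i^s,z\rangle)\langle U_i,z\rangle+\phi'(y_i'+\langle\beta_i^s,z\rangle)\langle V_i,z\rangle\Big)ds,$$
with $\alpha^s=s\alpha+(1-s)\alpha'$ and $\beta^s=s\beta+(1-s)\beta'$. All derivatives of $\Theta$ are uniformly bounded. As the parameter balls and the support of $\zeta$ shrink, the Hessian of $\Theta$ tends uniformly to that of
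$$\phi''(0)\big(\langle y,Uz\rangle+\langle y',Vz\rangle\big).$$

One of $U,V$ has norm at least $1/2$. By compactness of the unit sphere of $L$, it has a $16\times16$ minor of absolute value at least $c$. For small enough balls, the Hessian of $\Theta$ in the 32 corresponding variables therefore has determinant bounded away from zero. Apply theorem 4 in these variables and integrate over the others. ∎

From now on $F$ has skew sheets, unless stated otherwise, and we write
$$\Pi=A\times B,\qquad\Delta=m_1+m_2-14 .$$
For $p=(\alpha,\beta)\in\Pi$ put $\bar f_p=(f_\alpha+g_\beta)/2$. Let $Z$ be uniform on $[-1,1]$ and independent of $\zeta$. For $0<t\le w_0/2$, let $\mu_{p,t}$ be the law of
$$X=x(\zeta,W),\qquad W=v_\beta(\zeta)-u_\alpha(\zeta)+tZ .$$
By (1), $f_\alpha(X)-g_\beta(X)=tZ$. Both functions are thus at squared distance $t^2/12$ from $\bar f_p$ in $L_2(\mu_{p,t})$. We are interested in functions which are closer than this.

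**Definition 6.** *A Borel function $h$ splits $p$ at scale $t$ with margin $\lambda\in(0,1)$ if*
$$\int\min\{(h-\bar f_p)^2,\,4t^2\}\,d\mu_{p,t}\le(1-\lambda)\frac{t^2}{12}.$$

The usual two-point testing argument shows that a learner has to split every pair.

**Lemma 5.** *Let $0<\kappa<1$ and $n\ge1/\varepsilon$. Set $\lambda=\kappa^2/(4n\varepsilon)$ and $t=4\varepsilon\sqrt n/\kappa$, and assume that $t\le w_0/2$. For every $p\in\Pi$ there is a distribution $P_p$ under which the output of any $(n,\varepsilon,\delta)$-learner splits $p$ at scale $t$ with margin $\lambda$, with probability at least $1-2\delta-\kappa$.*

*Proof.* Let $P_\pm$ have marginal $\mu_{p,t}$, labels in $\{-1,1\}$ and targets $\bar f_p\pm\lambda(f_\alpha-g_\beta)$. These targets are bounded by $1/2$. Note that $\|f_\alpha-g_\beta\|^2=t^2/3$ and $\lambda t^2=4\varepsilon$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
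$$\mathrm{KL}(P_+,P_-)\le\tfrac43\cdot4\lambda^2t^2/3\le8\lambda\varepsilon .$$
By Pinsker's inequality, the laws of the two samples are within $2\sqrt{n\lambda\varepsilon}=\kappa$ in total variation.

Take $P_p=P_+$. With probability at least $1-2\delta-\kappa$, the output $h$ has excess risk at most $\varepsilon$ under both $P_+$ and $P_-$. In that case
$$2\varepsilon\ge R_+(h)-R_+(f_\alpha)+R_-(h)-R_-(g_\beta)=2\|h-\bar f_p\|^2-\big(\tfrac12-2\lambda\big)\|f_\alpha-g_\beta\|^2,$$
which rearranges to $\|h-\bar f_p\|^2\le(1-\lambda)t^2/12$. ∎

The next lemma is the heart of the matter. If $h$ splits many pairs, then for a random one of them the two values $(u_\alpha,v_\beta)$ have a smooth density. Smoothness in one variable forces $h$ to be very close to $f_\alpha$, while the spread of the other makes this impossible. The Fourier estimate is of the kind used to prove smoothness of typical projections of a measure; compare [22].

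**Lemma 6.** *For every Borel function $h$, the set $\Sigma$ of pairs which $h$ splits at scale $t$ with margin $\lambda$ satisfies*
$$\operatorname{vol}(\Sigma)\le C\,t^{\Delta}\lambda^{-|m_1-m_2|/2},$$
*where $C$ does not depend on $h$.*

*Proof.* Assume that $\operatorname{vol}(\Sigma)>0$. For a product $Q$ of two balls with radii $r_1$ and $r_2$, consider the ratio $\operatorname{vol}(\Sigma\cap Q)/(r_1r_2)^7$. Its supremum is finite because $m_1,m_2\ge7$ and $\Pi$ is bounded, and it is at least $c\operatorname{vol}(\Sigma)$. Fix $Q$ which attains at least half of the supremum. Then
$$\operatorname{vol}(\Sigma)\le Cr_1^{m_1-7}r_2^{m_2-7},$$
so it suffices to prove that
$$r_1r_2\le Ct^2,\qquad\max\{r_1,r_2\}\le Ct/\sqrt\lambda .\tag{3}$$
By symmetry we may assume that $r_1\le r_2$. We may also assume that $r_2>t$, since otherwise (3) is clear.

Let $\pi$ be the uniform distribution on $\Sigma\cap Q$. By the choice of $Q$, any product of balls with radii $s_1r_1$ and $s_2r_2$ has $\pi$-measure at most
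$$2\min\{s_1,1\}^7\min\{s_2,1\}^7 .\tag{4}$$
(If $s_i>1$, replace the $i$th ball by the $i$th factor of $Q$.)

Draw $p\sim\pi$, $\zeta$ and $Z$ independently, and write $u=u_\alpha(\zeta)$ and $v=v_\beta(\zeta)$. Let $\varphi_\zeta$ be the characteristic function of $(u,v)$ given $\zeta$. By (2),
$$\begin{aligned}\mathbb E|\varphi_\zeta(\xi,\eta)|^2&\le C\iint(1+|\xi||\alpha-\alpha'|)^{-8}(1+|\eta||\beta-\beta'|)^{-8}\,d\pi\,d\pi\\&\le C(1+|\xi|r_1)^{-7}(1+|\eta|r_2)^{-7}.\end{aligned}$$
For the second inequality, bound the integrand by a constant times
$$\sum_{i,j\ge0}2^{-8(i+j)}\mathbf 1\{|\xi||\alpha-\alpha'|\le2^i,\ |\eta||\beta-\beta'|\le2^j\}$$
and apply (4). By the Cauchy–Schwarz inequality, the quantity
$$K(\zeta)=r_1r_2\iint(1+|\eta|r_2)^2|\varphi_\zeta(\xi,\eta)|\,d\xi\,d\eta$$
satisfies $\mathbb EK\le C$. Fourier inversion now shows that, for almost every $\zeta$, the pair $(u,v)$ has a continuous conditional density $\rho$ with
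$$\rho\le\frac K{r_1r_2},\qquad|\partial_v^2\rho|\le\frac K{r_1r_2^3}.\tag{5}$$
By the Lipschitz assumption, $\rho$ vanishes outside a rectangle with sides $Cr_1$ and $Cr_2$.

We claim that the sign of $Z$ is hard to predict:
$$J^2:=\mathbb E\Big(\mathbb E\big[Z\ \big|\ \zeta,u,W,|Z|\big]\Big)^2\le Ct^2/r_2^2 .\tag{6}$$
Given $\zeta$ and $|Z|=z$, the density of $(u,W)$ is $(\rho_++\rho_-)/2$, where $\rho_\pm(u,w)=\rho(u,u+w\mp tz)$. The inner expectation in (6) equals $z(\rho_+-\rho_-)/(\rho_++\rho_-)$. Thus
$$J^2\le\mathbb E\iint\frac{(\rho_+-\rho_-)^2}{2(\rho_++\rho_-)}\,du\,dw\le\mathbb E\iint\big(\sqrt{\rho_+}-\sqrt{\rho_-}\big)^2du\,dw .$$
Since $\rho\ge0$, Taylor's theorem gives Glaeser's inequality $(\partial_v\rho)^2\le2\rho\sup|\partial_v^2\rho|$. By (5), the last integrand is therefore at most $2t^2K/(r_1r_2^3)$. It is supported on a set of area at most $Cr_1r_2$, which proves (6).

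Put $T=h(X)-f_\alpha(X)$. Then
$$T=\big(h(x(\zeta,W))-\theta W\big)-u,\qquad h(X)-\bar f_p(X)=T+tZ/2 .\tag{7}$$
Let $T'=T\,\mathbf 1\{|T|\le t\}$ and $a^2=\mathbb E(T')^2$. Checking the cases $|T|\le t$ and $|T|>t$ separately shows that
$$|T'+tZ/2|\le\min\{|T+tZ/2|,\ 2t\}.$$
As $h$ splits $p$ almost surely, we get $\mathbb E(T'+tZ/2)^2\le(1-\lambda)t^2/12$. Now $T'$ is a function of $(\zeta,u,W)$, so expanding the square and using (6) yields
$$a^2+\lambda t^2/12\le-t\,\mathbb E(T'Z)\le taJ\le Ca\,t^2/r_2 .$$
It follows that $0<a\le Ct^2/r_2$ and $\lambda t^2\le Ct^4/r_2^2$. The latter is the second inequality in (3).

Finally, if $|T|>t$ then $|h(X)-\bar f_p(X)|>t/2$. By definition 6 this has probability at most $1/3$. Also $\Pr\{|T'|>2a\}\le1/4$, so
$$\Pr\{|T|\le2a\}\ge5/12 .$$
By (7), this event confines $u$ to an interval of length $4a$ determined by $(\zeta,W)$. Given $\zeta$, the density of $(u,W)$ is at most $K/(r_1r_2)$, and $W$ ranges over an interval of length at most $C(r_1+r_2+t)\le Cr_2$. Hence the event has probability at most $Ca/r_1$. We conclude that $r_1\le Ca\le Ct^2/r_2$, which completes the proof of (3). ∎

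**Theorem 5.** *If $F$ has skew sheets of dimensions $(m_1,m_2)$, then for $1\le\gamma<2$,*
$$\mathcal I_F(\gamma)\ge\frac\Delta2(2-\gamma)-\frac{|m_1-m_2|}2(\gamma-1).$$
*Moreover, $\mathcal I_F(\gamma)\ge m_1/2$ for every $\gamma\ge1$.*

*Proof.* We use Fano's inequality in the following form. Suppose that $p$ is uniformly distributed, that each set $\Sigma(h)$ has relative volume at most $V\le1$, and that $p\in\Sigma(\hat h)$ with probability at least $\vartheta$. Applying the data processing inequality to the indicator of this event gives
$$I(p;\hat h)\ge\vartheta\log(1/V)-\log2 .\tag{8}$$

A learner may ignore examples, so we can assume that $\varepsilon^{-\gamma}\le n\le\varepsilon^{-\gamma-o(1)}$. For fixed $\kappa$, the quantities in lemma 5 are $t=\varepsilon^{(2-\gamma)/2+o(1)}$ and $\lambda=\varepsilon^{\gamma-1+o(1)}$. Let $p$ be uniform on $\Pi$ and run the learner on $P_p$. By lemmas 5 and 6 and (8), its information is at least
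$$(1-2\delta-\kappa)\Big(\frac\Delta2(2-\gamma)-\frac{|m_1-m_2|}2(\gamma-1)-o(1)\Big)\log\frac1\varepsilon .$$
Since $\delta$ and $\kappa$ are arbitrarily small, the first assertion follows.

For the second, let $X=x(\zeta,0)$ and $Y=f_\alpha(X)$, with $\alpha$ uniform on $A$. In (2), take $\eta=0$ and let $\xi$ be a large constant multiple of $1/|\alpha-\alpha'|$. This gives $\xi\,\mathbb E|u_\alpha-u_{\alpha'}|\ge1/2$, so $\|f_\alpha-f_{\alpha'}\|\ge c|\alpha-\alpha'|$. A fixed $h$ therefore has excess risk at most $\varepsilon$ only for a set of $\alpha$ of volume $O(\varepsilon^{m_1/2})$. Apply (8) again. ∎

Theorem 5 does not bound the number of real parameters, because a tame class may depend on them in an arbitrarily sensitive or discontinuous way. We replace the counting argument by a topological one. The next lemma does not involve $F$.

**Lemma 7.** *Let $\Pi\subset\mathbb R^M$ be a bounded tame set of positive volume, and let $q\le M$. Let $\Phi(p,\omega,t;z)$ be a tame function with values in $[0,4]$, where $p\in\Pi$ and $\omega\in\Omega\subset\mathbb R^q$. Write $\bar\Phi(p,\omega,t)$ for its mean with respect to a fixed probability measure in $z$. There are constants $c,C$ such that the following holds for all $t$, all real $\ell$ and all $0<\lambda,r\le1$.*

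*If for every $p\in\Pi$ there is an $\omega$ with $\bar\Phi(p,\omega,t)\le\ell$, then there is a single $\omega_0$ for which the $r$-neighbourhood in $\Pi$ of*
$$\{p:\bar\Phi(p,\omega_0,t)\le\ell+\lambda\}$$
*has volume at least $c\lambda^Cr^q$.*

*Proof.* The sets $G_{p,\omega,t}=\{(z,s):0\le s<\Phi(p,\omega,t;z)\}$ form a tame family. When $s$ is uniform on $[0,4]$ and independent of $z$, their probabilities are $\bar\Phi/4$. By theorem 2(1) and the Vapnik–Chervonenkis theorem, there is a list $T$ of at most $C\lambda^{-3}$ points whose frequencies approximate all these probabilities to within $\lambda/8$.

By theorem 2(4), the space of triples $(p,\omega,t)$ is covered by at most $C\lambda^{-C}$ members of a fixed tame family, on each of which $G_{p,\omega,t}\cap T$ is constant. On each member, $\bar\Phi$ therefore varies by at most $\lambda$. Take their sections at the given $t$, and keep those which contain a point with $\bar\Phi\le\ell$. The projections of these sections cover $\Pi$. So one section $E$ has a projection of volume at least $c\lambda^C$, and $\bar\Phi\le\ell+\lambda$ throughout $E$.

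On this projection, choose $\omega(p)$ with $(p,\omega(p))\in E$. By theorem 2(1), one tame map makes this choice for all possible $E$. The boundary of the projection and the discontinuities of $\omega(\cdot)$ then form a set which belongs to a fixed tame family and has dimension less than $M$. By theorem 2(3), its $s$-neighbourhood has volume at most $Cs$. Consequently the projection contains a cube, of side $s\le1$ with $s\ge c\lambda^C$, on which $\omega(\cdot)$ is continuous.

Map $\mathbb R^M$ onto the interior of this cube by applying the Gaussian distribution function in each coordinate and rescaling. This map is 1-Lipschitz and sends the Gaussian measure to the uniform one. Apply theorem 3 to its composition with $\omega(\cdot)$. We obtain $\omega_0$ such that the $r$-neighbourhood of $\{p:\omega(p)=\omega_0\}$ in the cube has volume at least $cs^Mr^q$. ∎

**Theorem 6.** *Let $F$ have skew sheets of dimensions $(m_1,m_2)$, and let $H$ be a tame class with $q<m_1+m_2-14$ parameters. There is $\nu>0$ such that, for all small $\varepsilon$, every $(n,\varepsilon,1/4)$-learner for $F$ with outputs in $H$ has*
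$$n\ge\varepsilon^{-1-\nu}.$$

*Proof.* By adding unused examples, we may assume that $n\ge1/\varepsilon$. Take $\kappa=1/4$ in lemma 5, so that $\lambda=1/(64n\varepsilon)$ and $t=16\varepsilon\sqrt n$. If $t>w_0/2$, then $n\ge c\varepsilon^{-2}$ and we are done. Otherwise every $p\in\Pi$ is split by a member of $H$ at scale $t$ with margin $\lambda$.

Let $\Phi(p,\omega,t;\zeta,z)$ be the value of $\min\{(h_\omega-\bar f_p)^2/t^2,4\}$ at the point $x(\zeta,v_\beta-u_\alpha+tz)$. This is a tame function. Apply lemma 7 with $\ell=(1-\lambda)/12$, with $\lambda/24$ in place of $\lambda$, and with $r=c_0\lambda t$ for a small constant $c_0$. We obtain $h\in H$ such that the pairs split by $h$ with margin $\lambda/2$ have an $r$-neighbourhood of volume at least $c\lambda^Ct^q$.

We check that $h$ splits every pair in this neighbourhood at the scale $t'=(1-\lambda/100)t$. Let $h$ split $p$ at scale $t$ with margin $\lambda/2$, and let $|p-p'|\le r$. If $c_0$ is small then, for each $\zeta$, the interval on which $W$ is uniform under $(p',t')$ lies inside the interval for $(p,t)$. Hence $\mu_{p',t'}\le(t/t')\mu_{p,t}$. Also $|\bar f_p-\bar f_{p'}|\le Cr$ at all points $x(\zeta,w)$. Therefore
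$$\frac1{t'}\Big\|\min\{|h-\bar f_{p'}|,2t'\}\Big\|_{L_2(\mu_{p',t'})}\le\Big(\frac t{t'}\Big)^{3/2}\sqrt{\frac{1-\lambda/2}{12}}+Cc_0\lambda\le\sqrt{\frac{1-\lambda/4}{12}} .$$
The last step uses $(t/t')^3\le1+\lambda/20$ and the smallness of $c_0$. So $h$ splits $p'$ at scale $t'$ with margin $\lambda/4$.

Lemma 6 now gives $c\lambda^Ct^q\le Ct^\Delta\lambda^{-|m_1-m_2|/2}$. As $q\le\Delta-1$ and $t\le1$, we get $\lambda^{C_1}\le Ct$ for a constant $C_1>0$. Substituting the values of $\lambda$ and $t$ yields
$$(n\varepsilon)^{C_1+1/2}\ge c\,\varepsilon^{-1/2},$$
and the theorem follows. ∎

We can now state the main results.

**Corollary 2.** *Let $F$ be any semialgebraic linear class and let $S=\dim(F+F)$. Then*
$$S-16\le q_F\le S,\qquad\frac S2-8\le\mathcal I_F(1)\le\frac S2 .$$

*Proof.* The upper bounds are in corollary 1. Let $D=\dim F$. If $S\ge D+8$, the lower bounds follow from lemma 3 and theorems 5 and 6, with $\Delta=S-16$.

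Otherwise it is enough to show that $q_F\ge D$ and $\mathcal I_F(1)\ge D/2$, and we may assume $D\ge1$. Let $p\mapsto f_p$ be a tame bi-Lipschitz map from a ball in $\mathbb R^D$ into $F$. Let $X$ be uniform on $\mathcal X$, let $Y=f_p(X)$, and put $\Phi=\min\{(h-f_p)^2/\varepsilon,4\}$. A function $h$ with excess risk at most $\varepsilon$ has $\bar\Phi\le1$.

If one $h$ has $\bar\Phi\le3/2$ for both $p$ and $p'$, then $|f_p-f_{p'}|\le4\sqrt\varepsilon$ with probability at least $1/4$. For linear functions this forces $|p-p'|\le C\sqrt\varepsilon$. The bound on $\mathcal I_F$ now follows from (8). If the outputs lay in a tame class with $q<D$ parameters, then lemma 7 with $\ell=1$, $\lambda=1/2$ and $r=\sqrt\varepsilon$ would give $\varepsilon^{q/2}\le C\varepsilon^{D/2}$, which fails for small $\varepsilon$. ∎

For example, a norm ball of $j\times j$ matrices, intersected with the matrices of rank at most $r\le j/2$, has dimension $r(2j-r)$. Competing with it at the fast rate takes $4r(j-r)$ parameters, up to an additive 16, even if nonlinear predictors are allowed.

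**Corollary 3.** *Suppose that one of the following holds.*

1. *$F$ consists of the linear functions with at most $k$ nonzero coefficients, each bounded by $1/(2k)$, where $k\ge8$ and $d\ge2k$. Put $D=k$ and $D'=k-8$.*
2. *$F=\mathcal N_{k,d}$, where $k\ge17$ and $d\ge2k+21$. Put $D=k(d+2)$ and $D'=(k-16)(d-2k-14)-7$.*

*Then $2D'\le q_F\le2D$, and for every $\gamma\ge1$,*
$$D'\max\{2-\gamma,1/2\}\le\mathcal I_F(\gamma)\le D\max\{2-\gamma,1/2\}.$$
*For each tame output class with fewer than $2D'$ parameters, the sample complexity is at least $\varepsilon^{-1-\nu}$ for some $\nu>0$ and all small $\varepsilon$.*

*Proof.* Both classes are smooth and tame with $D$ parameters. By lemma 3 (with $S=2k$) and lemma 4, they have skew sheets with $m_1=m_2=D'+7$. Apply corollary 1 and theorems 5 and 6. ∎

In the first case $D'/D\to1$ as $k\to\infty$. In the second, $D'/D\to1$ as $k\to\infty$ and $d/k\to\infty$.

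## 5 Conclusion

Allowing outputs outside $F$ removes the effect of nonconvexity on the sample size, but the effect reappears in the size of the hypothesis. For linear predictors it is measured by the dimension of $F+F$. For sparse predictors and high dimensional analytic networks it is asymptotically a factor of two, both in parameters and in bits. Averaging two functions is therefore an essentially optimal way to obtain fast rates for these classes.

Some questions remain. We have not tried to optimize the constant 16, and the exponent $\nu$ in theorem 6 is not explicit. The result for networks is sharp only when the input dimension is much larger than the width. It allows ReLU networks as outputs, but does not cover them as the class $F$. Finally, the hard marginals depend on the pair $(f,g)$, and it would be interesting to know the corresponding law for one fixed marginal.
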